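# THE KANTOROVICH THEOREM FOR HÖLDER DERIVATIVES UP TO THE EXISTENCE THRESHOLD: A SHIFTED NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petcu obtained error estimates for Newton's method with a $p$-Hölder derivative when the Kantorovich number satisfies $\alpha\le p/(p+1)$. For $0<p<1$ we give error estimates in every Banach space on the whole range $\alpha\le(p/(p+1))^p$, beyond which a solution may not exist. Newton's iteration can cycle inside this range. We therefore shift it while Petcu's condition fails and leave it unchanged once the condition holds. At the endpoint, accuracy $\varepsilon$ costs $O(\varepsilon^{-(1-p)/(1+p)}\ln\ln(1/\varepsilon))$ evaluations, against order $1/\varepsilon$ for the modified Newton method. For deterministic methods in the maximum norm and unrestricted dimension, we determine the worst-case number of evaluations between the two thresholds, for small $\varepsilon$, up to a factor depending only on $p$. In that setting the exponent is optimal.

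**Key words:** Kantorovich theorem, Newton method, Hölder derivative, error estimate, lower bound.

## 1. Introduction

Let $F$ map a subset of a real Banach space $X$ into a Banach space $Y$. We study the equation

$$F(x)=0 \tag{1}$$

and Newton's iteration

$$x^{k+1}=x^k-F'(x^k)^{-1}F(x^k). \tag{2}$$

Throughout, $0<p<1$ and $\theta=p/(p+1)$. We assume that $\|F'(x^0)^{-1}\|\le\beta$ and $\|F'(x^0)^{-1}F(x^0)\|\le\mu$, with $\mu>0$. We also assume that $F$ is Fréchet differentiable on the closed ball $\overline S(x^0,R)$, $R=(\beta\gamma_0)^{-1/p}$, and that on this ball

$$\|F'(x)-F'(y)\|\le\gamma\|x-y\|^p,\qquad \|F'(x)-F'(x^0)\|\le\gamma_0\|x-x^0\|^p. \tag{3}$$

Here $0<\gamma_0\le\gamma$, and $\gamma_0=\gamma$ is always allowed. Put $\alpha=\beta\gamma\mu^p$ and $\alpha_0=\beta\gamma_0\mu^p$. Our starting point is Theorem 2 of Petcu (1993).

**Petcu's Theorem.** *If $X=Y=\mathbb R^n$, $\gamma_0=\gamma$ and $\alpha\le\theta$, then the iterates (2) stay in $\overline S(x^0,R)$ and tend to a solution $x^*$, with*

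$$\|x^*-x^k\|\le\frac1p\Big(\frac p{\beta\gamma}\Big)^{1/p}(p+1)^{-k}\Big[\frac{(p+1)^p\alpha}{p}\Big]^{(p+1)^k/p}. \tag{4}$$

Solvability is known under a weaker condition (Vertgeim, 1956; for the version with $\gamma_0$ see Dubin, 2015).

**Vertgeim's Theorem.** *If $\alpha_0\le\theta^p$, then (1) has exactly one solution in $\overline S(x^0,R)$, and the modified Newton iterates $x^{k+1}=x^k-F'(x^0)^{-1}F(x^k)$ converge to it.*

Put $\nu=\mu/R=\alpha_0^{1/p}$, $t_+=\max(t,0)$ and

$$f(t)=\nu-t+\frac{t_+^{p+1}}{p+1}. \tag{5}$$

Vertgeim's condition reads $\nu\le\theta$. It cannot be weakened, because $F=-f$ has no zero when $\nu>\theta$.

Sufficient conditions for (2) were given by Keller (1970), Appell et al. (1997), De Pascale and Zabreiko (1998), Hernández (2001), and Cianciaruso and De Pascale (2003). Argyros (2005) and Argyros, Cho and George (2014) continued this work. The part of Vertgeim's region left uncovered is known as the *terra incognita*. No theorem about (2) can cover all of it.

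**Counterexample.** *For every $p\in(0,1)$ there is a scalar equation with $x^0=0$, $\beta=\gamma=\gamma_0=1$ and $\alpha<\theta^p$ for which the iterates (2) end in a cycle of length two.*

*Proof.* First take $\nu=\theta$. The Newton iterates $\tau_k$ for $f$, started at $0$, increase to the double zero $1$, and $s=\tau_{k+1}-\tau_k\sim(1-\tau_k)/2$. Hence $E=f(\tau_{k+1})+s|f'(\tau_{k+1})|=O(s^2)$.

Let $\chi$ be a nondecreasing $C^2$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $K$ be the $p$-Hölder constant of $\chi'$. Fix $k$ with $\tau_k>1/2$ and $KEs^{-1-p}<1-p$. By continuity, both inequalities persist for some $\nu<\theta$. For this $\nu$ put

$$F(x)=-f(x)+E\chi\big((x-\tau_k)/s\big).$$

The iterates (2) are $\tau_0,\dots,\tau_{k+1}$, followed by $\tau_k$, because $F(\tau_{k+1})=sF'(\tau_{k+1})$.

We have $F'(x)=1-x_+^p+\psi(x)$, where $\psi\ge0$ vanishes for $x\le1/2$ and has Hölder constant below $1-p$. For $-1\le x<y\le1$,

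$$F'(x)-F'(y)=y_+^p-x_+^p+\psi(x)-\psi(y)\ge-(y-x)^p.$$

This expression is also at most $(y-x)^p$. For $x\le1/2$ use $\psi(x)=0$. For $x>1/2$ use $y^p-x^p\le px^{p-1}(y-x)\le p(y-x)^p$. ∎

**Note.** The modified method covers the whole region, but slowly. For $F=-f$ and $\nu=\theta$, its error after $k$ steps is asymptotic to $2/(pk)$.

Our aim is to extend Petcu's theorem to all of Vertgeim's region, with a method that is (2) itself under her hypothesis, and to find how good the error estimates can be. We do not determine the exact convergence threshold of the unshifted iteration (2).

Several tools are borrowed. Shifted equations solved with summable errors come from the proximal point method (Rockafellar, 1976). Their treatment by Newton steps appears in Kelley and Keyes (1998), Monteiro and Svaiter (2012), and Chen et al. (2026). The lower bounds use the adversary method of Nemirovsky and Yudin (1983), with flat gates of the kind used by Jiang and Yoon (2026) and Zhang et al. (2026); see also Jang and Ryu (2026). The 2026 papers treat monotone or nonexpansive problems, without the Kantorovich constraints at the starting point. Here both the method and the hard examples must respect those constraints up to the exact constant $\theta^p$.

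## 2. Main results

Replace $F$ by $x\mapsto R^{-1}F'(x^0)^{-1}F(x^0+Rx)$ and put $\kappa=\gamma/\gamma_0$. Then $Y=X$, $x^0=0$, and on the closed unit ball

$$\|F(0)\|\le\nu,\qquad\|F'(x)-I\|\le\|x\|^p,\qquad\|F'(x)-F'(y)\|\le\kappa\|x-y\|^p. \tag{6}$$

We work in this form, so distances in the original variables are $R$ times larger. Note that $\alpha=\kappa\nu^p$.

For $\nu\le\theta$, let $t^*$ be the zero of $f$ in $(0,1]$, and put

$$\delta=1-t^*,\qquad a=\frac{1-p}{1+p},\qquad A=3\Big(\frac{2\kappa}{p\theta}\Big)^{1/(1+p)}.$$

Since $\theta-\nu=\int_{t^*}^1(1-u^p)\,du$ lies between $p\delta^2/2$ and $\delta^2/2$, the number $\delta$ measures the distance to the threshold. An *evaluation* is the computation of $F$ and $F'$ at one point. The letters $c,C$ denote positive constants depending only on $p$.

**The shifted Newton method.** Start from $z^0=0$. At stage $j=0,1,\dots$ compute

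$$r_j=\|F(z^j)\|,\qquad d_j=1-\|z^j\|^p,\qquad\lambda_j=(\kappa r_j^p/\theta)^{1/(1+p)}. \tag{7}$$

* If $\lambda_j\le d_j$, put $J=j$ and continue for ever with (2), starting from $y^0=z^J$. Call these iterates $y^k$.
* Otherwise apply $m_j$ Newton steps, starting from $z^j$, to $F(x)+\lambda_j(x-z^j)=0$, and call the result $z^{j+1}$. Here $m_j$ is the least positive integer $m$ with

$$4^{((1+p)^m-1)/p}\ge16(j+1)(j+2). \tag{8}$$

Put $J=\infty$ if the first case never occurs. The test $\lambda_j\le d_j$ is Petcu's hypothesis at $z^j$, with the bounds $1/d_j$ and $r_j/d_j$ in place of $\beta$ and $\mu$.

**Theorem 1.** *Let $0<p<1$, let $F$ satisfy (6) in a real Banach space, and assume $\alpha_0\le\theta^p$. Then the shifted Newton method is well defined, stays in the open unit ball, and converges to the unique solution $x^*$ in the closed unit ball. Moreover:*

*(i) For every integer $0\le j\le J$,*

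$$\|x^*-z^j\|\le2\Big(1+\frac{aj}{A}\Big)^{-(1+p)/(1-p)}. \tag{9}$$

*(ii) If $\alpha\le\theta$, then $J=0$ and the method is (2). If $\alpha_0<\theta^p$, then*

$$J\le\frac{(1+p)A}{p(1-p)}\,\delta^{-a}. \tag{10}$$

*(iii) If $J<\infty$, then $\omega=(1+p)^{1/p}\kappa r_J^p/d_J^{1+p}$ satisfies $\omega\le pe^{1-p}<1$, and*

$$\|x^*-y^k\|\le\frac{r_J}{d_J}(1+p)^{1-k/p}\,\omega^{((1+p)^k-1)/p}. \tag{11}$$

*(iv) For $0<\varepsilon\le1/16$ and $Q=\kappa^{1/(1+p)}(\delta+\varepsilon)^{-a}$, the method reaches error at most $\varepsilon$ within*

$$C\big(Q\ln\ln(16+Q)+\ln\ln(1/\varepsilon)\big) \tag{12}$$

*evaluations.*

Under Petcu's hypothesis the method produces Newton's sequence, so (4) and its later refinements apply unchanged. For $\gamma_0=\gamma$, the admissible length of the first step grows from $\theta^{1/p}R$ to $\theta R$, which is the largest possible.

For the question of optimality, take $\kappa=1$ and equip $\mathbb R^n$ with the maximum norm. Let $N_n(\varepsilon)$ be the least $N$ for which some deterministic method finds $x^*$ to within $\varepsilon$ for every $F$ satisfying (6), using at most $N$ evaluations in the unit ball. The method knows $p,\nu,\varepsilon,n$, and its other computations are free. Put $N(\varepsilon)=\sup_nN_n(\varepsilon)$.

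**Theorem 2.** *For every $p\in(0,1)$ there are $c,C,\varepsilon_0>0$ such that, if $\kappa=1$, $\theta\le\alpha\le\theta^p$ and $0<\varepsilon\le\varepsilon_0$, then*

$$c\Big[(\delta+\varepsilon)^{-a}+\ln\ln\frac1\varepsilon\Big]\le N(\varepsilon)\le C\Big[(\delta+\varepsilon)^{-a}+\ln\ln\frac1\varepsilon\Big]. \tag{13}$$

Thus, among estimates valid for all norms and dimensions, (12) with $\kappa=1$ is optimal on this range up to the factor $\ln\ln(16+Q)$. A second method removes that factor in the maximum norm. At $\alpha=\theta^p$, no deterministic method has a dimension-free geometric error estimate, in contrast with Kantorovich's $2^{-k}$ for $p=1$. We make no optimality claim for the Euclidean norm or for a fixed dimension.

**Example.** Petcu considers the system $x_1+x_2^{3/2}=4$, $x_1^{3/2}+x_2=8$ in the Euclidean norm. Extend the powers by zero to negative arguments, so that $p=1/2$ and $\gamma=\gamma_0=3/2$. Her condition is $\beta^3\|F(x^0)\|\le4/81$. Theorem 1 applies when $\beta^3\|F(x^0)\|\le4/27$, and in the original variables it gives

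$$\|x^*-z^j\|\le\frac{8}{9\beta^2}\Big(1+\frac j{48}\Big)^{-3},\qquad j\le J.$$

## 3. Proofs

We use two standard consequences of (6) (Ortega and Rheinboldt, 1970). For $x,y$ in the closed unit ball and $\lambda\ge0$,

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac{\kappa}{1+p}\|y-x\|^{1+p}, \tag{14}$$

$$\|(F'(x)+\lambda I)^{-1}\|\le(1+\lambda-\|x\|^p)^{-1}, \tag{15}$$

where (15) requires $1+\lambda-\|x\|^p>0$.

The function $f$ is convex and strictly decreasing on $[0,1]$. Integrating $p(1-t)\le1-t^p\le1-t$ gives

$$\tfrac p2\,u(u+2\delta)\le f(t^*-u)\le\tfrac12\,u(u+2\delta),\qquad0\le u\le t^*. \tag{16}$$

In particular, $f(t)\le(1-t)^2/2$ on $[0,t^*]$.

Put $G=I-F$ and $g(t)=t+f(t)$. Then $\|G(x)\|\le g(\|x\|)$. The first lemma is the classical majorant argument.

**Lemma 1.** *Let $\nu\le\theta$. If $\|x\|\le t<\tau$, $\|y\|\le\tau\le1$ and $\lambda\ge0$, then*

$$\|F(y)-F(x)+\lambda(y-x)\|\ge\Big(\lambda+\frac{f(t)-f(\tau)}{\tau-t}\Big)\|y-x\|. \tag{17}$$

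*There is exactly one zero $x^*$ of $F$ in the closed unit ball. It satisfies $\|x^*\|\le t^*$ and*

$$\|x^*-x\|\le\frac{\|F(x)\|}{f(t)}(t^*-t)\qquad\text{for }\|x\|\le t<t^*. \tag{18}$$

*Proof.* For $0\le u\le1$ we have $\|G'(x+u(y-x))\|\le g'(t+u(\tau-t))$. Hence

$$\|G(y)-G(x)\|\le\frac{g(\tau)-g(t)}{\tau-t}\|y-x\|,$$

which gives (17).

The iterates $\tau_k=g^k(0)$ increase to $t^*$, and $\|G^k(0)\|\le\tau_k$. By induction, $\|G^{k+1}(0)-G^k(0)\|\le\tau_{k+1}-\tau_k$, so $G^k(0)$ tends to a zero of $F$.

Any zero $x$ in the ball satisfies $f(\|x\|)\ge0$, hence $\|x\|\le t^*$. Induction then gives $\|x-G^k(0)\|\le t^*-\tau_k$, which proves uniqueness. Finally, (18) is (17) with $y=x^*$, $\tau=t^*$ and $\lambda=0$. ∎

The next lemma shows that a stage preserves a majorant relation between position and residual. Put $c_j=\frac12+\frac1{2(j+1)}$.

**Lemma 2.** *Suppose that $\|z^j\|\le t<t^*$, $f(t)=c_jr_j$ and $\lambda_j>d_j$. Then stage $j$ is well defined, and its iterates lie in the open unit ball within $\frac43r_j/\lambda_j$ of $z^j$. There is $\tau\in(t,t^*)$ with*

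$$\|z^{j+1}\|\le\tau,\qquad c_{j+1}r_{j+1}\le f(\tau),\qquad\tau-t\ge\tfrac13\big(\theta f(t)/\kappa\big)^{1/(1+p)}. \tag{19}$$

*Proof.* Write $z,r,\lambda$ for $z^j,r_j,\lambda_j$, and let $H(x)=F(x)+\lambda(x-z)$.

*The inner steps.* By (15), $\|H'(x)^{-1}\|\le1/\lambda$ on the unit ball. Let $\rho_i$ be the norm of $H$ at the $i$-th inner iterate, so that $\rho_0=r$. As long as the iterates stay in the ball, the next step has length at most $\rho_i/\lambda$. By (14) and (7),

$$\frac{\rho_{i+1}}r\le\frac{\theta}{1+p}\Big(\frac{\rho_i}r\Big)^{1+p}\le\frac14\Big(\frac{\rho_i}r\Big)^{1+p}.$$

Thus $\rho_i\le r\,4^{-((1+p)^i-1)/p}\le r\,4^{-i}$. Since $r\le2f(t)\le(1-t)^2$, the steps have total length at most

$$\frac43\,\frac r\lambda=\frac43\Big(\frac{\theta r}\kappa\Big)^{1/(1+p)}\le\frac43\Big(\frac{(1-t)^2}2\Big)^{1/2}<1-t.$$

By induction all iterates lie in the open ball. By (8), the last one, $w=z^{j+1}$, satisfies

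$$\|H(w)\|\le\eta:=\sigma r,\qquad\sigma=\frac1{16(j+1)(j+2)}.$$

*The new radius.* The function $\psi(u)=f(u)+\eta-\lambda(u-t)$ is strictly decreasing on $[0,1]$, and $\psi(t)>0$. Since $\lambda>d_j\ge|f'(t)|$, convexity gives

$$f(t)-f(u)\le\lambda(u-t),\qquad t\le u\le1. \tag{20}$$

In particular $\lambda(t^*-t)\ge f(t)\ge r/2>\eta$, so $\psi$ has a zero $\tau\in(t,t^*)$. Put $\ell=\lambda(\tau-t)=f(\tau)+\eta$. Then (20) gives

$$\ell\ge f(t)/2\ge r/4. \tag{21}$$

Taking norms in $(1+\lambda)w=G(w)+\lambda z+H(w)$ yields $\psi(\|w\|)\ge0$. Hence $\|w\|\le\tau$.

*The new residual.* By (17),

$$r+\eta\ge\|H(w)-H(z)\|\ge\frac{f(t)+\eta}{\tau-t}\|w-z\|\ge\frac{c_j(r+\eta)}{\tau-t}\|w-z\|.$$

So $c_j\|w-z\|\le\tau-t$, and therefore $c_jr_{j+1}\le c_j(\lambda\|w-z\|+\eta)\le\ell+\eta$. By (21), $\eta\le4\sigma\ell$. Consequently

$$f(\tau)=\ell-\eta\ge(1-8\sigma)(\ell+\eta)\ge(c_j-8\sigma)r_{j+1}=c_{j+1}r_{j+1}.$$

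Finally, $\tau-t\ge f(t)/(2\lambda)$ by (21), while $r\le2f(t)$ gives $\lambda\le\sqrt2\,(\kappa f(t)^p/\theta)^{1/(1+p)}$. The last inequality in (19) follows from $2\sqrt2<3$. ∎

The third lemma constructs operators that satisfy (6) with no loss in the constants. Put $b=2-2^p\in(0,1)$.

**Lemma 3.** *In the maximum norm, let $L:\mathbb R^n\to\mathbb R^n$ satisfy $L(0)=0$, $\|L'(x)\|\le1$ and*

$$\|L'(x)-L'(y)\|\le b\min(1,\|x-y\|)^p.$$

*If $|\nu_i|\le\nu$ for all $i$, then the operator with components*

$$F_i(x)=x_i-\nu_i-\frac{(L_i(x))_+^{1+p}}{1+p}$$

*satisfies (6) with $\kappa=1$.*

*Proof.* The operator norm is the largest $\ell^1$ norm of a row. We have $G_i'=(L_i)_+^pL_i'$, so $G'(0)=0$.

Let $x,y$ lie in the unit ball and put $\rho=\|x-y\|$. By symmetry we may assume $(L_i(x))_+\ge v:=(L_i(y))_+$. Then $v\le1$ and $(L_i(x))_+\le v+\rho$. Hence

$$\|G_i'(x)-G_i'(y)\|_1\le(v+\rho)^p-v^p+b\min(v,\rho)^p.$$

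The function $v^p+\rho^p-(v+\rho)^p$ is nondecreasing in each variable, so it is at least $b\min(v,\rho)^p$. The right-hand side above is therefore at most $\rho^p$. ∎

### Proof of Theorem 1

We have $c_0r_0\le\nu=f(0)$. By induction with Lemma 2, for every $j\le J$ there is $t_j\in[\|z^j\|,t^*]$ with $f(t_j)=c_jr_j$, and $\|z^j\|<1$. Indeed, if $j<J$ then $r_j>0$, so $t_j<t^*$ and the lemma applies. It gives $t_{j+1}\ge\tau$.

Put $\Delta_j=t^*-t_j$. By (18), or by uniqueness if $r_j=0$,

$$\|x^*-z^j\|\le2\Delta_j.$$

Since $f$ decreases, (19) gives

$$\int_{t_j}^{t_{j+1}}f(t)^{-1/(1+p)}\,dt\ge\tfrac13(\theta/\kappa)^{1/(1+p)}.$$

Summing and using (16), we obtain

$$j\le A\int_{\Delta_j}^1\big(u(u+2\delta)\big)^{-1/(1+p)}\,du. \tag{22}$$

If $\Delta_j>0$, dropping $\delta$ gives $j\le A(\Delta_j^{-a}-1)/a$. This proves (9).

If $\delta>0$, the integral in (22) is at most

$$\int_0^\delta(u\delta)^{-1/(1+p)}du+\int_\delta^\infty u^{-2/(1+p)}du=\frac{1+p}{p(1-p)}\,\delta^{-a},$$

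which proves (10). If $\alpha\le\theta$, then $\lambda_0\le1=d_0$, so $J=0$.

If $J=\infty$, then $z^j\to x^*$ and $r_j\to0$. Hence $r_j/\lambda_j\to0$, and the inner iterates also tend to $x^*$.

For (iii) we use recurrences of the type found in Keller (1970) and Hernández (2001). At a point $y$ of the open ball put

$$d=1-\|y\|^p,\qquad s=\|F(y)\|/d,\qquad h=\kappa s^p/d.$$

At $y^0$ the test gives $h\le\theta$. Whenever $h\le\theta$, the Newton step has length at most $s$, and $s^p\le\theta d$. Subadditivity of $t^p$ and (14) then give, at the next iterate,

$$d_+\ge\frac d{1+p}>0,\qquad s_+\le hs,\qquad h_+\le(1+p)h^{1+p}.$$

So the quantity $(1+p)^{1/p}h$ is bounded after each step by its previous value raised to the power $1+p$. Its initial value is

$$\omega\le p(1+p)^{(1-p)/p}\le pe^{1-p}<1.$$

Therefore $h\le\theta$ at every iterate, and the values of $s$ at $y^k$ satisfy

$$s_k\le s_0(1+p)^{-k/p}\omega^{((1+p)^k-1)/p},\qquad\sum_{i\ge k}s_i\le\frac{s_k}{1-\theta}=(1+p)s_k.$$

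The iterates converge to a zero in the closed ball, and (11) follows.

For (iv), by (9) and (10), within $CQ$ stages either the error is at most $\varepsilon$ or the test has been passed. By (8), each of these stages costs at most $C\ln\ln(16+Q)$ evaluations. Once the test is passed, (11) and $s_0\le1$ show that $C\ln\ln(1/\varepsilon)$ further steps suffice. ∎

### Proof of Theorem 2

Here $\theta^{1/p}\le\nu\le\theta$, so $t^*\ge\nu\ge c$.

**Step 1: the lower bound $(\delta+\varepsilon)^{-a}$.** Assume $8\varepsilon\le\theta^{1/p}$ and put

$$\Delta=\min(t^*,\delta+8\varepsilon),\qquad r=f(t^*-\Delta),\qquad s=(r/b)^{1/(1+p)},\qquad\lambda=bs^p.$$

Then $\Delta\ge8\varepsilon$ and $r/\lambda=s$. We show that if $N\ge N(\varepsilon)$ is a positive integer, then

$$N+1\ge\frac{\Delta}{7s}. \tag{23}$$

This is trivial if $s>1$, so let $s\le1$.

*The operators.* Take an integer $M\ge N/s^2$ and $n=2M(N+2)$. Split the coordinates into blocks $B_0,\dots,B_{N+1}$ of size $2M$. Each block will carry a sign vector $v^j\in\{\pm1\}^{B_j}$ with sum zero. Put

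$$\bar x_j=\frac1{2M}\sum_{i\in B_j}x_i,\qquad\phi_j(x)=\frac1{2M}\sum_{i\in B_j}v_i^jx_i.$$

Let $\zeta$ be the $C^1$ function that vanishes on $(-\infty,s]$ and whose derivative rises linearly to $1$ on $[s,2s]$ and equals $1$ afterwards. Then $u-2s\le\zeta(u)\le u$ for $u\ge0$.

Define $L_i(x)=x_i$ for $i\in B_0$, and

$$L_i(x)=(1-\lambda)x_i+\lambda\big(\bar x_{j-1}+v_i^j\,\zeta(\phi_{j-1}(x))\big),\qquad i\in B_j,\ j\ge1.$$

Every row of $L'$ is nonnegative with sum $1$. Also

$$\|L'(x)-L'(y)\|\le\lambda\min(1,\|x-y\|/s)\le b\min(1,\|x-y\|)^p.$$

Take $\nu_i=\nu-r$ if $i\in B_0$ and $v_i^0=-1$, and $\nu_i=\nu$ otherwise. Lemma 3 gives an admissible $F$.

*The solution.* We construct a zero of $F$ that takes the value $\xi_j^\pm$ on the coordinates of $B_j$ where $v_i^j=\pm1$, with

$$t^*-\Delta\le\xi_j^-\le\xi_j^+\le t^*,\qquad\xi_j^+-\xi_j^-\ge\Delta-5js. \tag{24}$$

The equations of $B_0$ are solved by $\xi_0^+=t^*$ and $\xi_0^-=t^*-\Delta$.

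Given $\xi_j^\pm$, the equations of $B_{j+1}$ have the form $\xi=g((1-\lambda)\xi+\lambda\ell)$, with $\ell$ equal to

$$\ell^\pm=\tfrac12(\xi_j^++\xi_j^-)\pm\zeta\big(\tfrac12(\xi_j^+-\xi_j^-)\big)\in[\xi_j^-,\xi_j^+].$$

Note that $\ell^+-\ell^-\ge\xi_j^+-\xi_j^--4s$. For either value $\ell$, let $w\in[\ell,t^*]$ be the unique solution of $\lambda(w-\ell)=(1-\lambda)f(w)$. Then

$$\xi=g(w)=\ell+f(w)/\lambda$$

solves the equation. It is nondecreasing in $\ell$, is at most $t^*$, and satisfies $0\le\xi-\ell\le r/\lambda=s$. This proves (24). By Lemma 1, the zero so constructed is $x^*$.

*The adversary.* Fix $v^0$, and consider a method using $N$ evaluations. When it selects its $k$-th point $q^k$, choose $v^k$ so that

$$|\phi_k(q^l)|\le s\qquad\text{for all }l\le k.$$

Such a choice exists. Pair the coordinates of $B_k$ and give each pair the signs $(+,-)$ or $(-,+)$, independently and with equal probability. Then the expectation of $\sum_{l\le k}\phi_k(q^l)^2$ is at most $N/M\le s^2$.

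Answer at $q^k$ with all terms $\zeta(\phi_j)$, $j\ge k$, deleted. This answer involves only $v^0,\dots,v^k$. It is correct for the final operator, because $\zeta$ and $\zeta'$ vanish at $\phi_j(q^k)$ for $k\le j\le N$.

No answer depends on $v^{N+1}$. Replacing this vector by its negative exchanges $\xi_{N+1}^+$ and $\xi_{N+1}^-$ in the solution. By (24), success on both operators requires

$$\Delta-5(N+1)s\le2\varepsilon\le\Delta/4,$$

which gives (23). Since $\Delta\ge c(\delta+\varepsilon)$, and $r\le C(\delta+\varepsilon)^2$ by (16), we obtain $N+1\ge c(\delta+\varepsilon)^{-a}$.

**Step 2: the lower bound $\ln\ln(1/\varepsilon)$.** This is the usual scalar adversary argument. Let $\chi\in C^2$ be supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Choose $\eta\in(0,1/4]$, depending only on $p$, so that $\eta\chi'$ has $p$-Hölder constant at most $1/2$. Put

$$\xi_0=\nu/2,\qquad\rho_0=\nu/4,\qquad\rho_{k+1}=\eta\rho_k^{1+p},\qquad F_0(x)=x-\xi_0.$$

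Suppose that $F_k(x)=x-\xi_k$ on $I_k=(\xi_k-\rho_k,\xi_k+\rho_k)$, and that $I_k$ contains none of the first $k$ evaluation points. The functions

$$F_k^\pm(x)=F_k(x)\mp\rho_{k+1}\chi\big((x-\xi_k)/\rho_k\big)$$

agree with $F_k$, together with their derivatives, at those points. They equal $x-(\xi_k\pm\rho_{k+1})$ on the two disjoint open intervals of radius $\rho_{k+1}$ centred at $\xi_k\pm\rho_{k+1}$. One of these intervals misses the next evaluation point. Take it as $I_{k+1}$, and take the corresponding function as $F_{k+1}$.

The derivatives of the successive corrections are nonzero on disjoint sets, and each has Hölder constant at most $1/2$. At most two of them contribute to a difference of derivatives at two points. All corrections vanish near $0$. Hence all these functions satisfy (6) with $\kappa=1$.

After $N$ evaluations, $F_N^+$ and $F_N^-$ are indistinguishable. So

$$\varepsilon\ge\rho_{N+1}\ge(\eta^{1/p}\rho_0)^{(1+p)^{N+1}},$$

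and $N\ge c\ln\ln(1/\varepsilon)\ $ for small $\varepsilon$. Together with Step 1, this proves the lower bound in (13).

**Step 3: the upper bound.** We follow the equations

$$F_i(x):=F(x)-2^{-i}F(0)=0,\qquad i=0,1,\dots$$

Define $r_i,R_i,d_i,s_i,\lambda_i$ anew by

$$r_i=2^{1-i}\nu,\qquad f(R_i)=r_i/2,\qquad d_i=1-R_i^p,\qquad r_i=128s_i^{1+p},\qquad\lambda_i=r_i/s_i,$$

where $R_i\in[0,t^*)$.

On $V_i=\overline S(0,R_i)$, the map $I-F_i$ has Lipschitz constant at most $1-d_i$. It maps $V_i$ into itself, since its values have norm at most $g(R_i)-2^{-i}\nu=R_i$. For $u\in V_i$, the contraction principle therefore gives a unique solution $P(u)\in V_i$ of

$$F_i(x)+\lambda_i(x-u)=0.$$

The map $P$ has Lipschitz constant at most $q=\lambda_i/(\lambda_i+d_i)$.

At the start of round $i$ we hold a point $z\in V_i$ with the following property:

$$\text{some }y\in V_i\text{ satisfies }\ \|y-z\|\le s_i\ \text{ and }\ \|F_i(y)\|\le r_i. \tag{25}$$

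For $i=0$ take $z=y=0$. In describing round $i$, write $s,\lambda$ for $s_i,\lambda_i$. By (25),

$$\|P(z)-y\|\le\|F_i(y)+\lambda(y-z)\|/\lambda\le2s,$$

so $\|P(z)-z\|\le3s$.

Put $u^0=z$. Given $u^l$, compute one shifted Newton step

$$\hat u^l=u^l-(F'(u^l)+\lambda I)^{-1}F_i(u^l).$$

Let $u^{l+1}$ be the coordinatewise projection of $\hat u^l$ onto the box $W_l=V_i\cap\overline S(u^l,3sq^l)$. We claim that

$$\|P(u^l)-u^l\|\le3sq^l+s/8,\qquad\|u^{l+1}-P(u^l)\|\le s/8. \tag{26}$$

The first inequality holds for $l=0$. Suppose it holds for $l$. Since $\lambda=128s^p$, (14) and (15) give

$$\|\hat u^l-P(u^l)\|\le(4s)^{1+p}/\lambda\le s/8.$$

The segment from $u^l$ to $P(u^l)$ lies in $V_i$, so it contains a point $w\in W_l$ within $s/8$ of $P(u^l)$. Each coordinate of $u^{l+1}$ lies between the corresponding coordinates of $\hat u^l$ and $w$. This proves the second inequality. (We are using the intersection property of balls in the maximum norm; compare Aronszajn and Panitchpakdi, 1956.) Finally,

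$$\|P(u^{l+1})-u^{l+1}\|\le q\|u^{l+1}-u^l\|+s/8\le3sq^{l+1}+s/8,$$

which completes the induction.

Stop at the first $l$ with $3q^l\le1/8$, and put $z'=u^{l+1}$ and $y'=P(u^l)$. By (26),

$$\|y'-z'\|\le s_i/8\le s_{i+1},\qquad\|F_i(y')\|\le r_i/4.$$

Hence $\|F_{i+1}(y')\|\le r_i/2=r_{i+1}$, and (25) holds for round $i+1$. Round $i$ has used at most $C(1+\lambda_i/d_i)$ evaluations.

By (16), $d_i\ge p(1-R_i)\ge p\max(\delta,\sqrt{r_i})$. Consequently

$$\lambda_i/d_i\le C\min\big(r_i^{-a/2},\ r_i^{\theta}/\delta\big), \tag{27}$$

where the second entry is omitted if $\delta=0$. In (25) we have $\|F(y)\|\le3f(R_i)$. So (18) and (16) give

$$\|z-x^*\|\le3(t^*-R_i)+s_i\le C\sqrt{r_i}. \tag{28}$$

If $\varepsilon\ge\delta$, stop as soon as the right-hand side of (28) is at most $\varepsilon$. By (27) the costs are bounded by a geometric sum, whose total is at most $C\varepsilon^{-a}$.

If $\varepsilon<\delta$, stop as soon as (28) guarantees $\|z-x^*\|^p\le p\delta/4$. This takes at most $C\ln(2/\delta)$ rounds. Split the sum of the bounds (27) at $r_i=\delta^2$. Since $2\theta-1=-a$, the total cost is at most $C\delta^{-a}$.

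Now continue with (2). At a point whose error $e$ satisfies $e^p\le p\delta/4$, we have

$$1-\|x\|^p\ge1-(t^*)^p-e^p\ge p\delta/2.$$

By (14) and (15), the next error is at most $2e^{1+p}/(p\delta)$. The quantity $2e^p/(p\delta)$ starts at or below $1/2$, and after each step it is at most its previous value raised to the power $1+p$. So $C\ln\ln(1/\varepsilon)$ further steps suffice. This proves the upper bound in (13). ∎
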